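# On the Gain from Recursion in Nested Annealing on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Annealing fixes the parameters in a separator of the problem's graph and solves the two remaining subproblems recursively. Its cost is exponential in the height of this recursive dissection. We ask how much each level of recursion is worth on the random graph $G_p$ with $n$ vertices. We assume that $np\to\infty$ and that $p$ is bounded away from 1, and we write $\Phi=\log_{1/(1-p)}(np)$.

We prove that, with probability tending to 1, the least height attainable with a fixed number $r$ of levels is
$$n-\left(1+\sqrt{2-2^{1-r}}+o(1)\right)\Phi .$$
With unlimited recursion the least height is the treedepth, which we show to be $n-(1+\sqrt2+o(1))\Phi$.

We then ask how much of this saving can be found. A greedy procedure saves $(2-2^{1-r}-\epsilon)\Phi$. We prove that the constant $2-2^{1-r}$ cannot be improved by online algorithms, or by algorithms that are stable under slight resampling of the graph. The procedure is online, and it is stable when $p$ is at most a suitable negative power of $\ln n$. Stable algorithms cannot save $(2+\epsilon)\Phi$ even with unlimited recursion or with smooth tree decompositions.

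## 1 Introduction

### 1.1 Basic Ideas

Consider a cost function of $n$ binary parameters that is a sum of clauses, each involving at most two parameters. Join two parameters by an edge if they share a clause. Suppose that deleting a set $S$ leaves two sets $V_1,V_2$ with no edge between them. Every assignment to $S$ then leaves two independent subproblems. Nested Annealing (abbreviated as NA), due to Rajasekaran and Reif [15], searches over the assignments to $S$ and treats the subproblems recursively.

Rajasekaran [14] studied NA on random graphs. Their separators are very large, so he proposed stopping after one level. He suggested that further levels change the expected time by only a constant factor.

This raises two questions. What does each further level gain? How much of that gain can an algorithm find? We measure a dissection by its *saving*, which is $n$ minus the largest number of parameters assigned along one branch of the recursion.

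### 1.2 Previous Work

It is shown in [14] that one level saves $1/p$ on $G_p$, and that it saves only $O(1/p)$ if one side is required to have linear size. Without this requirement, savings of order $\Phi$ are possible. Separators of this kind are used by Golovnev and Kutzkov [6] for constraint satisfaction.

One level amounts to finding two equal sets with no edge between them. Perkins and Wang [12] studied this problem in random bipartite graphs of large constant average degree. Such sets exist up to size about $2\Phi$, while local and low-degree algorithms reach only about $\Phi$. The case $r=1$ of our results is essentially theirs.

For unlimited recursion, the best published bound we know is that of Perarnau and Serra [11]: the treedepth of $G_p$ is $n-O(\sqrt{n/p})$.

Sharp results are known for two other parameters. The bandwidth (Kuang and McDiarmid [9], for constant $p$) and the zero forcing number (Kalinowski, Kamčev and Sudakov [8], for $\log^2 n/\sqrt n\le p\le 2/3$) are both $n-(2+\sqrt2+o(1))\Phi$. Each is governed by one triangular pattern of missing edges. For treedepth one must optimize over all shapes of the recursion tree.

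We borrow several techniques.

- Counting a dense part of a pattern, after rounding it to a few classes, appears in [8].
- Combining a weak second moment bound with concentration is due to Frieze [3].
- Our bound for stable algorithms uses the overlap gap method of Gamarnik and Sudan [5] and Rahman and Virág [13], in the sequential form due to Wein [16].
- Running that argument along a reversible resampling chain, so as to exclude any constant success probability, is an idea of Huang and Sellke [7].

### 1.3 Contents of this paper

Let $g_r=2-2^{1-r}$ and $g_\infty=2$. Under the assumptions on $p$ in section 1.4, section 3 shows that the best saving with $r$ levels is $(1+\sqrt{g_r}+o(1))\Phi$. Section 4 gives a polynomial time procedure that saves $(g_r-\epsilon)\Phi$. Section 5 shows that the constant $g_r$ cannot be exceeded by stable algorithms or, for finite $r$, by online algorithms. In units of $\Phi$ the values are as follows.

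| Levels | 1 | 2 | 3 | unlimited |
|---|---|---|---|---|
| Best saving | 2 | 2.225 | 2.323 | 2.414 |
| Greedy saving | 1 | 1.5 | 1.75 | 2 |

Thus every level helps, and recursion doubles what the greedy method can save.

Dynamic programming can use tree decompositions, which are more general than dissections. For constant $p$, [9] implies that they can save $(2+\sqrt2-o(1))\Phi$. We show that a stable algorithm returning them in the usual smooth form still cannot save $(2+\epsilon)\Phi$.

### 1.4 Some Definitions and Preliminaries

The graph $G_p$ has vertex set $V=\{1,\dots,n\}$, and each pair is an edge independently with probability $p$. **Throughout, $d=np\to\infty$ and $p$ is bounded away from 1.** Put
$$\Phi=\frac{\ln d}{-\ln(1-p)}.$$
Then $\Phi\to\infty$, $p\Phi\le\ln d$, and $p\Phi=\Theta(\ln d)$. A given set of $m$ pairs contains no edge with probability $d^{-m/\Phi}$. Also
$$\sum_{U\subseteq V}d^{-|U|}=(1+1/d)^n\le e^{1/p}=e^{o(\Phi)}.\tag{1}$$

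We write $e(J)$ for the number of edges of a graph $J$. An event holds *a.a.s.* if its probability tends to 1. A probability is *negligible* if it is $d^{-\Omega(\Phi)}$. A negligible quantity remains so after multiplication by $e^{O(\Phi)}$.

We use Talagrand's inequality in the following form [1, section 7.7]. Let $Y$ be an integer valued function of independent coordinates that changes by at most 1 when one coordinate changes. Suppose that, whenever $Y\ge m$, the values of some $m$ coordinates certify this. Then, for $t>0$,
$$\Pr[Y\le m-t\sqrt m]\,\Pr[Y\ge m]\le e^{-t^2/4}.$$

## 2 A Model for NA

A *0-level dissection* of a graph $G(V,E)$ consists of the single part $V$ and has height $|V|$. For $r\ge1$, an *$r$-level dissection* consists of a partition $V_1,S,V_2$ of $V$ with no $V_1$–$V_2$ edge, together with $(r-1)$-level dissections of $G[V_1]$ and $G[V_2]$. Empty sets are allowed. Its *height* is $|S|$ plus the larger of the two heights below it, and its *saving* is $|V|$ minus its height.

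Let $h_r(G)$ be the least height of an $r$-level dissection. The value $r=\infty$ means that any number of levels is allowed.

Every dissection gives a rooted forest on $V$ of the same height, where height counts vertices. Arrange $S$ as a path and hang the forests of $V_1$ and $V_2$ below it. A 0-level part becomes a path. The forest has at most $2^r$ leaves, and every edge of $G$ joins two *comparable* vertices, that is, an ancestor and a descendant.

Conversely, a forest in which every edge of $G$ joins comparable vertices gives a dissection. Remove the root if there is one tree, and otherwise divide the trees into two groups. Hence $h_\infty(G)$ is the treedepth of $G$.

In [14], a search over $m$ parameters is charged $2^{M(m)}$ states. Take $M(m)=\lambda m$ for a constant $\lambda>0$; exhaustive search has $\lambda=1$. The *cost* of NA is then the sum of $2^{\lambda|P|}$ over the root-to-leaf paths $P$. A forest with saving $s$ has at most $s+1$ leaves, so
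$$2^{\lambda(n-s)}\le\text{cost}\le(s+1)2^{\lambda(n-s)}.\tag{2}$$

A *tree decomposition* is a tree $T$ with a bag $B_x\subseteq V$ at each node $x$. Every edge of $G$ lies in a bag, and the nodes whose bags contain a vertex $v$ form a nonempty subtree $T_v$. It is *smooth, with saving $s$,* if all bags have size $n-s$ and adjacent bags share $n-s-1$ vertices. Then $T$ has $s$ edges. Any tree decomposition can be made smooth without increasing the largest bag size [2].

By a *structure* we mean a dissection or a smooth tree decomposition of $G$. Its *separation graph* $H$ joins two vertices if they are incomparable in the forest or, respectively, share no bag. No edge of $H$ is an edge of $G$. We write $z_v$ for the degree of $v$ in $H$.

## 3 Recursive Separability of Random Graphs

We first bound the density of separation graphs in $G_p$. We then show that fixed patterns obeying this bound occur. The main theorem follows by finding the best pattern.

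### 3.1 The Density of a Separation Graph

There are too many forests for a direct union bound, so we round them. Call a graph *$q$-coarse* if its vertices can be given $q$ colors so that adjacency of distinct vertices depends only on their colors. For fixed $q$, a given set $U$ of size $O(\Phi)$ carries at most $2^{q^2}q^{|U|}=e^{O(\Phi)}$ such graphs.

**Lemma 3.1** *For all $C,\gamma>0$ there is a $q$ such that the following holds for large $n$. Let $H$ be the separation graph of a dissection, or of a smooth tree decomposition with saving at most $C\Phi$. If $|U|\le C\Phi$, then $H[U]$ can be made $q$-coarse by deleting at most $\gamma\Phi^2$ edges.*

**Proof.** An *arc* of a tree is an edge with a direction. Arcs on two different edges *face* each other if each points toward the other. Every pair of edges carries exactly one facing pair of arcs. We represent $H[U]$ by facing arcs in a tree with $m\le C\Phi$ edges.

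For a dissection, restrict the ancestor order to $U$ and add a common root. Let each $v\in U$ own the arc from $v$ to its parent. Two vertices are incomparable exactly when their arcs face each other.

For a smooth decomposition, let the vertex of $B_x\setminus B_y$ own the arc from $x$ to $y$. Owners of facing arcs have disjoint subtrees. Conversely, if $T_u$ and $T_v$ are disjoint, the end edges of the path joining them carry facing arcs owned by $u$ and $v$, unless this path is a single edge. The exception affects at most $m$ pairs.

Fix a small $\beta>0$. A tree with at least two edges splits, at a centroid, into two edge-disjoint subtrees that each have at least a third of its edges. By repeated splitting we obtain at most $3/\beta$ subtrees, called pieces, each with at most $\max(1,\beta m)$ edges.

The *type* of an arc records its piece and the set of other pieces toward which it points. For arcs in different pieces, the types determine whether they face each other. Color each vertex by the set of types of the arcs it owns, and keep the edges of $H[U]$ that arise from facing arcs in different pieces. The result is $q$-coarse, with $q$ depending only on $\beta$. At most $\beta m^2+m$ edges were deleted. This is at most $\gamma\Phi^2$ for small $\beta$ and large $n$. □

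**Lemma 3.2** *Fix $C,\gamma>0$. Except with negligible probability, all $H$ and $U$ as in lemma 3.1 that arise from structures of $G_p$ satisfy*
$$e(H[U])\le\Phi|U|+\gamma\Phi^2 .$$

**Proof.** Apply lemma 3.1 with $\gamma/2$. A violation gives a $q$-coarse graph on $U$ with at least $\Phi|U|+\gamma\Phi^2/2$ edges, none of them in $G_p$. The probability that such a graph exists is at most
$$\sum_U e^{O(\Phi)}d^{-|U|-\gamma\Phi/2},$$
which is negligible by (1). □

### 3.2 Patterns That Occur

**Lemma 3.3** *Fix a graph $F$ on $\{1,\dots,f\}$ and positive numbers $x_1,\dots,x_f$. Suppose that*
$$\sum_{ij\in E(F)}t_it_j\le\sum_i t_i\qquad\text{whenever }0\le t_i\le x_i\text{ for all }i.\tag{3}$$
*Then a.a.s. $G_p$ has disjoint sets $X_i$ of sizes $(x_i-o(1))\Phi$ with no $X_i$–$X_j$ edge for any $ij\in E(F)$.*

**Proof.** Fix $0<\epsilon<1$ and disjoint sets $Q_1,\dots,Q_f$ of size $N=\lfloor n/f\rfloor$. Put $m_i=\lfloor(1-\epsilon)x_i\Phi\rfloor$ and $m=\sum m_i$. Call a system of sets $X_i\subseteq Q_i$ *valid* if $|X_i|\le m_i$ and the required edges are absent. Let $Y$ be the largest total size of a valid system, and let $Z$ count the valid systems of total size $m$.

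Suppose that two systems overlap in $\tau_i$ vertices of $Q_i$. Apply (3) with $t_i=\tau_i/((1-\epsilon)\Phi)$. It shows that the systems share at most $(1-\epsilon)\Phi\sum\tau_i$ constrained pairs. Two random $m_i$-subsets of $Q_i$ overlap in $\tau$ vertices with probability at most $\binom{m_i}{\tau}(m_i/N)^\tau$. Therefore
$$\frac{\mathbb E Z^2}{(\mathbb E Z)^2}\le\prod_i\left(1+\frac{m_i}{N}d^{1-\epsilon}\right)^{m_i}\le\exp\big(O(\Phi d^{-\epsilon}\ln d)\big)=e^{o(\Phi)}.$$
By the Cauchy–Schwarz inequality, $\Pr[Y\ge m]\ge e^{-o(\Phi)}$.

Regard the edges from each vertex to the earlier vertices as one coordinate. Changing a coordinate changes $Y$ by at most 1. A valid system is certified by the coordinates of its vertices. Talagrand's inequality gives
$$\Pr[Y\le(1-\epsilon)m]\le e^{-\epsilon^2m/4+o(\Phi)}\to0.$$
Thus a.a.s. some valid system has $|X_i|\ge m_i-\epsilon m$ for all $i$. Since $\epsilon$ is arbitrary, the lemma follows. □

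### 3.3 The Separator Theorem

**Theorem 3.1** *For each fixed $r\in\{1,2,\dots,\infty\}$, a.a.s.*
$$h_r(G_p)=n-(1+\sqrt{g_r}+o(1))\Phi.$$
*In particular, the treedepth of $G_p$ is a.a.s. $n-(1+\sqrt2+o(1))\Phi$. For fixed $\epsilon>0$, the probability that some $r$-level dissection saves at least $(1+\sqrt{g_r}+\epsilon)\Phi$ is negligible.*

**Proof.** Put $\sigma=\sqrt{g_r}$. Let $k=2^r$ if $r$ is finite, and $k=n$ otherwise. Then $\sigma^2\ge2(k-1)/k$, with equality for finite $r$.

*No larger saving exists.* We may assume $\epsilon\le1/2$. Suppose some dissection saves at least $s=\lceil(1+\sigma+\epsilon)\Phi\rceil$. Moving a vertex into the top separator raises the height by 0 or 1. We may therefore assume that the saving is exactly $s$.

In the forest, let the *rank* of a vertex be the number of vertices on a longest downward path from it. For $1\le j\le n-s$, let $m_j+1$ be the number of vertices of rank $j$. The vertices of rank 1 are the leaves, and every vertex of rank $j+1$ has a child of rank $j$. Hence
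$$k-1\ge m_1\ge m_2\ge\dots\ge0,\qquad\sum_jm_j=s.$$
For $1\le i\le k-1$, let $a_i$ be the number of $j$ with $m_j\ge i$, so that $\sum a_i=s$. Let $U$ be the set of vertices of rank at most $a_1$. Then $|U|=s+a_1\le6\Phi$.

Vertices of equal rank are incomparable. For $i<j$, a vertex of rank $i$ is comparable with at most one vertex of rank $j$. Summing over ranks up to $a_1$, we get
$$\begin{aligned}
e(H[U])&\ge\sum_j\binom{m_j+1}{2}+\sum_{i<j}(m_i+1)m_j\\
&=\frac{s^2}{2}+\sum_j\left(j-\frac12\right)m_j
=\frac12\Big(s^2+\sum_ia_i^2\Big).
\end{aligned}$$
Completing squares gives
$$2\big(e(H[U])-\Phi|U|\big)\ge(s-\Phi)^2+(a_1-\Phi)^2+\sum_{i\ge2}a_i^2-2\Phi^2.$$
The $k-1$ numbers $a_1-\Phi,a_2,\dots,a_{k-1}$ sum to $s-\Phi$. By Cauchy–Schwarz, the right side is at least
$$\frac{k}{k-1}(s-\Phi)^2-2\Phi^2\ge\epsilon^2\Phi^2.$$
By lemma 3.2, this happens with negligible probability.

*The saving is attained.* It suffices to treat finite $r$, since $h_\infty\le h_r$ and $g_r\to2$.

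We seek sets $A_1,\dots,A_k$ of weight $x=\sigma/(k-1)$ each, and sets $D_1,D_2$ of weight 1 each. There must be no edge between distinct sets $A_i$, and no edge between
$$V_1=D_1\cup A_1\cup\dots\cup A_{k/2}\quad\text{and}\quad V_2=D_2\cup A_{k/2+1}\cup\dots\cup A_k.$$
These requirements define a graph $F$ on $k+2$ vertices.

To check (3), bound each term by
$$t_it_j\le\alpha x_jt_i+(1-\alpha)x_it_j,$$
which holds for any $\alpha\in[0,1]$. Take $\alpha=1/2$ for two sets of the same kind. Take $\alpha=1-\sigma/2$ when $i$ is an $A$-set and $j$ is a $D$-set. The total coefficient of the variable of an $A$-set is
$$\frac{(k-1)x}{2}+1-\frac\sigma2=1.$$
For a $D$-set it is
$$\frac12+\frac\sigma2\cdot\frac{kx}{2}=\frac12+\frac{k\sigma^2}{4(k-1)}=1.$$
So (3) holds, and lemma 3.3 supplies the sets.

Use the complement of $V_1\cup V_2$ as the top separator. If $r\ge2$, use $D_1$ and $D_2$ as the second level separators, and empty separators below them. At each level, halve the family of $A$-sets. The saving is $(1+(k-1)x-o(1))\Phi=(1+\sigma-o(1))\Phi$. □

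**Observation.** We can take the sets of each kind to have equal sizes, and then every split is exactly balanced. The theorem therefore also holds under the balance condition imposed on separators in [14].

Combining the theorem with (2) gives the following.

**Corollary 3.1** *A.a.s. the least cost of one-level NA on $G_p$ exceeds the least cost of unrestricted NA by a factor $2^{\lambda(\sqrt2-1+o(1))\Phi}$.*

This factor is always unbounded, and it is superpolynomial in $n$ when $p\to0$.

## 4 Finding a Dissection

### 4.1 Definitions

An algorithm is a function of $G$ and an independent random seed that always returns a structure of $G$.

For finite $r$, an algorithm is *online* if it sees the vertices in order, each with its edges to earlier vertices, and places each one immediately and irrevocably in one of the $2^{r+1}-1$ parts of an $r$-level dissection.

Two structures are *$\eta$-close* if their separation degrees satisfy $|z_v-z'_v|\le\eta\Phi$ for all but at most $\eta\Phi$ vertices. A *$\rho$-resampling* of $G$ selects each pair independently with probability $\rho$ and draws its edge indicator afresh.

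An algorithm is *stable* if there is a $\rho=\rho(n)\in(0,1]$ with $\rho\Phi\ln d\to\infty$ for which the following holds. For every fixed $\eta>0$, its outputs on $G_p$ and on a $\rho$-resampling of it, with the same seed, are a.a.s. $\eta$-close. No bound on the run time is assumed.

**An Example.** Let $f$ be a vector of polynomials in the edge indicators, of degree at most $D$, where $1\le D=o(\Phi\ln d)$. Suppose $\mathbb E\|f\|^2=O(\Phi^3)$ and the output satisfies $\mathbb E\|z-f\|^2=o(\Phi^3)$. Resampling multiplies the orthogonal component of degree $j$ by $(1-\rho)^j$, so
$$\mathbb E\|f(G)-f(G')\|^2\le2\rho D\,\mathbb E\|f\|^2.$$
Outputs that are not $\eta$-close have $\|z-z'\|^2>\eta^3\Phi^3$. Taking $\rho=(D\Phi\ln d)^{-1/2}$ and using Markov's inequality shows that the algorithm is stable.

### 4.2 The Algorithm

It is easy to find vertices with no neighbor in a given set of size $(1-\epsilon)\Phi$. The procedure below orders its choices so that no larger set ever has to be avoided. Fix a finite $r$ and $0<\epsilon<1$.

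**procedure** Greedy_Dissection$(G,r,\epsilon)$;

> Put $\ell=2^{r-1}$ and $m=\lfloor(1-\epsilon)\Phi/\ell\rfloor$. Take consecutive blocks $Q_1,\dots,Q_{\ell+2}$ of $\lfloor n/(\ell+2)\rfloor$ vertices each.
>
> For $i=1,\dots,\ell$, let $X_i$ be the first $m$ vertices of $Q_i$ with no neighbor in $X_1\cup\dots\cup X_{i-1}$.
>
> Let $X_{\ell+1}$ be the first $\ell m$ vertices of $Q_{\ell+1}$ with no neighbor in $X_1\cup\dots\cup X_\ell$.
>
> Let $X_{\ell+2}$ be the first $(\ell-1)m$ vertices of $Q_{\ell+2}$ with no neighbor in $X_{\ell+1}$.
>
> Put $V_1=X_1\cup\dots\cup X_\ell\cup X_{\ell+2}$ and $V_2=X_{\ell+1}$. Let $S$ contain all other vertices.
>
> If $r\ge2$, dissect $V_1$ by repeatedly halving the family $X_1,\dots,X_\ell$, using $X_{\ell+2}$ as the first separator and empty separators afterwards. Leave $V_2$ whole.

If a block has too few eligible vertices, the procedure takes those available.

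**Theorem 4.1** *Greedy_Dissection is online, makes $O(n\Phi)$ adjacency tests, and a.a.s. saves $(1-\epsilon)g_r\Phi-O(1)$ on $G_p$. It is stable if $p\le(\ln n)^{-\ell-3}$.*

**Proof.** The first two claims are immediate. The set to be avoided at stage $i$ has size at most $(1-\epsilon)\Phi$. Given the earlier stages, the vertices of $Q_i$ are eligible independently, each with probability at least $d^{\epsilon-1}$. The expected number of eligible vertices is $\Omega(d^\epsilon/p)=\omega(\Phi)$. By Chebyshev's inequality, a.a.s. all the sets reach their full sizes.

Both sides then have height $\ell m$, and $|S|=n-(3\ell-1)m$. The saving is $(2\ell-1)m$, as claimed.

For stability take $\rho=p$, so that $\rho\Phi\ln d=\Theta(\ln^2d)\to\infty$. For the analysis, extend every block by infinitely many extra vertices with random edges, so that all sets reach their full sizes. A.a.s. neither run uses an extra vertex. Let primes refer to the resampled graph, and put $\Delta_i=\mathbb E|X_i\setminus X'_i|$.

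Condition on the earlier stages of both runs, and let $Y,Y'$ be the sets to be avoided at stage $i$. They have equal sizes, at most $\Phi$. A vertex eligible in either given run is ineligible in the other with conditional probability at most
$$\xi=p\,(|Y\setminus Y'|+\rho\Phi).$$
Consider the first $|X_i|$ vertices that are eligible in at least one run. Each is eligible in both with probability at least $1-2\xi$, and in that case it belongs to $X_i\cap X'_i$. Since $p|X_i|\le\ln d$,
$$\Delta_i\le2\ln d\,\Big(\rho\Phi+\sum_{j<i}\Delta_j\Big).$$
It follows that $\sum_i\Delta_i\le(1+2\ln d)^{\ell+2}\rho\Phi=o(\Phi)$. By Markov's inequality, a.a.s. only $o(\Phi)$ vertices change their part. All other vertices keep the same separation degree. □

Taking $r$ large and $\epsilon$ small brings the saving arbitrarily close to $2\Phi$.

## 5 Limits of Online and Stable Algorithms

### 5.1 Structures with a Large Saving

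Fix $0<\epsilon\le1$ and one class of structures. The class is either the $r$-level dissections ($1\le r\le\infty$), for which we put $g=g_r$, or the smooth tree decompositions, for which we put $g=2$. Call a structure in the class *good* if it saves at least $(g+\epsilon)\Phi$.

Put $\delta=\epsilon/8$ and $\theta=\lceil(1+3\delta)\Phi\rceil$. For any structure define
$$L=\{v:z_v\ge\theta\},\qquad L^+=\{v:z_v>\theta+\delta\Phi\}.$$
The next lemma explains the constant $g$. Above it, the separation graph has a subgraph of minimum degree greater than $\Phi$, and this subgraph can be recognized from the degrees alone.

**Lemma 5.1** *For large $n$, every good structure has $L\ne\emptyset$, and every vertex of $L$ has at least $\theta$ $H$-neighbors in $L^+$.*

**Proof.** Let $s$ be the saving. We have $s-g\theta\ge2\delta\Phi-2>\delta\Phi$. So any vertex $u$ with $z_u\ge s-(g-1)\theta$ lies in $L^+$.

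*Dissections.* A leaf of the forest has degree at least $s$ in $H$, so $L\ne\emptyset$. Let $v\in L$. Its set of $H$-neighbors is closed under taking descendants. This set therefore has a subset of exactly $\theta$ vertices that is also closed under taking descendants.

Let $u$ belong to this subset. Its subtree has $t\le\theta$ vertices. Since $u$ is not in the top separator, the subtree has at most $2^{r-1}$ leaves. Some path from $u$ to a leaf thus contains at least $(2-g)t$ vertices; for $r=\infty$ this is trivial. Its extension to the root omits at most $z_u+(g-1)t$ vertices of $V$. Every root-to-leaf path omits at least $s$ vertices. Hence $z_u\ge s-(g-1)\theta$.

*Smooth decompositions.* For any vertex $v$, root $T$ at a node of $T_v$. Each non-root node is the highest node of exactly one subtree $T_u$. Also, $T_u$ misses $T_v$ exactly when its highest node lies outside $T_v$. Writing $|T_v|$ for the number of nodes, we get
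$$z_v=s+1-|T_v|.\tag{4}$$
A leaf of $T$ gives a vertex of degree $s$, so $L\ne\emptyset$.

If $v\in L$, choose a set of $\theta$ nodes outside $T_v$ that is closed under taking descendants. The $\theta$ vertices $u$ whose highest nodes lie in this set are $H$-neighbors of $v$, and they have $|T_u|\le\theta$. By (4), $z_u>s-\theta$. □

**Lemma 5.2** *Put $C=5+7/\delta$. Except with negligible probability, every structure of $G_p$ has saving at most $5\Phi$ and satisfies $|L|\le C\Phi$.*

**Proof.** For dissections, the first claim follows from theorem 3.1.

In a smooth decomposition we can lower the saving by one: delete a leaf and add its private vertex to all the other bags. It therefore suffices to exclude the saving $s=\lceil5\Phi\rceil$. Each of the $s+1$ bags omits $s$ vertices, so (4) gives $e(H)=s(s+1)/2$. Every non-isolated vertex of $H$ owns an arc, so there are at most $2s$ of them. Since $s^2/2-2s\Phi\ge2\Phi^2$, lemma 3.2 excludes this.

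For the second claim, let $W$ be the complement of a longest root-to-leaf path, or of a bag. Then $|W|\le5\Phi$, and $W$ meets every edge of $H$. Suppose that $L\setminus W$ has a subset $L'$ of size $\lceil7\Phi/\delta\rceil$. For $U=W\cup L'$ we get
$$e(H[U])\ge(1+\delta)\Phi|L'|\ge\Phi|U|+2\Phi^2,$$
which lemma 3.2 also excludes. □

### 5.2 The Lower Bounds

**Theorem 5.1** *For fixed finite $r$, an online algorithm saves at least $(g_r+\epsilon)\Phi$ on $G_p$ with probability $o(1)$.*

**Proof.** Call a vertex *rare* if it has at least $\Phi$ earlier $H$-neighbors in the output. For each part, the set of earlier vertices that a newcomer placed there must avoid is known before the newcomer arrives. So each vertex is rare with probability at most $2^{r+1}/d$. The expected number of rare vertices is $O(1/p)=o(\Phi)$.

In a good output, $H[L]$ is nonempty and has minimum degree at least $\theta$, by lemma 5.1. The last $\lfloor\delta\Phi\rfloor$ vertices of $L$ are therefore rare. Markov's inequality completes the proof. □

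**Theorem 5.2** *For fixed $r\in\{1,2,\dots,\infty\}$, a stable algorithm returning $r$-level dissections saves at least $(g_r+\epsilon)\Phi$ on $G_p$ with probability $o(1)$. A stable algorithm returning smooth tree decompositions saves at least $(2+\epsilon)\Phi$ with probability $o(1)$.*

**Proof.** Suppose that, for infinitely many $n$, the output is good with probability at least a constant $\pi>0$. Let $\rho$ be as in the definition of stability. Put
$$K=\lceil2(C+1)/\delta^2\rceil,\qquad b=\lceil1/\rho\rceil,\qquad N=2Kb.$$
Then $N=o(\Phi\ln d)$, and in particular $N=O(\Phi^2)$.

Let $G^0$ be distributed as $G_p$, and let $G^{t+1}$ be a $\rho$-resampling of $G^t$. Run the algorithm on every $G^t$ with the same seed, obtaining $H_t$, $L_t$ and $L_t^+$. Let $\mathcal E$ be the event that the outputs at times $0,\dots,N$ are all good and that consecutive ones are $\delta$-close. We derive incompatible bounds on $\Pr[\mathcal E]$.

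*Step 1: a lower bound.* Fix the seed, and take inner products with respect to the law of $G_p$. The resampling kernel $P$ is self-adjoint and has nonnegative eigenvalues. If $\chi$ is the indicator of a good output, then $\langle\chi,P\chi\rangle\ge(\mathbb E\chi)^2$.

Obtain $\tilde P$ from $P$ by keeping only the transitions whose two outputs are good and $\delta$-close. This kernel is also self-adjoint. Since $N$ is even, the spectral theorem and Jensen's inequality give
$$\Pr[\mathcal E\mid\text{seed}]=\langle1,\tilde P^N1\rangle\ge\langle1,\tilde P1\rangle^N.$$
By stability, the average of $\langle1,\tilde P1\rangle$ over the seed is at least $\pi^2-o(1)$. Another use of Jensen's inequality gives
$$\Pr[\mathcal E]\ge(\pi^2/2)^N=d^{-o(\Phi)}.\tag{5}$$

*Step 2: new vertices keep appearing.* Let $\mathcal E'$ be the event that $\mathcal E$ holds and that $G^0,\dots,G^N$ all satisfy the conclusion of lemma 5.2. The probability of $\mathcal E\setminus\mathcal E'$ is negligible.

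Put $t_0=0$ and $U_0=R_0=L_0$. For $j\ge1$, let $t_j$ be the first $t>t_{j-1}$ with $|L_t\setminus U_{j-1}|\ge\delta\Phi$. If it exists, put
$$R_j=L_{t_j}\setminus U_{j-1},\qquad U_j=U_{j-1}\cup R_j.$$
Given the seed, the $t_j$ are stopping times. On $\mathcal E'$ we have $|U_j|\le(j+1)C\Phi$ whenever $t_j\le N$.

Let $j\le K$. Suppose that $\mathcal E'$ holds and $t_{j-1}\le(j-1)b$, but that $t_j$ has not occurred by time $t=t_{j-1}+b$. Then $|L_t\setminus U_{j-1}|<\delta\Phi$. By lemma 5.1, the graph $H_t[L_t\cap U_{j-1}]$ is nonempty and has minimum degree at least $\Phi$. So it has at least $\Phi^2/2$ edges. By lemma 3.1, for a constant $q$, some $q$-coarse graph on $U_{j-1}$ has at least $\Phi^2/4$ edges, none of them in $G^t$.

Now condition only on the seed and the history up to time $t_{j-1}$, with $|U_{j-1}|\le jC\Phi$. There are $e^{O(\Phi)}$ candidates for this coarse graph. During the next $b$ steps each pair is resampled with probability at least $1/2$. The pairs are therefore edges of $G^t$ independently, each with probability at least $p/2$. The probability that some candidate avoids $G^t$ is at most
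$$e^{O(\Phi)}e^{-p\Phi^2/8},$$
which is negligible. Thus, apart from an event of negligible probability, $\mathcal E'$ implies $t_K\le N$.

*Step 3: the new vertices miss too many edges.* Suppose that $\mathcal E'$ holds and $t_K\le N$. Let $1\le j\le K$. By the definition of $t_j$, we have $|L_{t_j-1}\setminus U_{j-1}|<\delta\Phi$. Closeness gives $|L^+_{t_j}\setminus L_{t_j-1}|\le\delta\Phi$. Hence all but at most $2\delta\Phi$ vertices of $L^+_{t_j}$ lie in $U_{j-1}$. By lemma 5.1, every vertex of $R_j$ has at least $(1+\delta)\Phi$ $H_{t_j}$-neighbors in $U_{j-1}$.

Apply lemma 3.1 to $H_{t_j}[U_j]$ with $\gamma=\delta^2/2$. Let $J_j$ consist of the surviving edges between $R_j$ and $U_{j-1}$. Since $|R_j|\ge\delta\Phi$,
$$e(J_j)\ge\Phi|R_j|+\delta^2\Phi^2/2.$$
The choice of $K$ and the bound $|R_0|\le C\Phi$ now give
$$\sum_{j=1}^Ke(J_j)\ge\Phi\sum_{j=0}^K|R_j|+\Phi^2.\tag{6}$$

We take a union bound over the times $t_j$, the disjoint sets $R_j$ of size at most $C\Phi$, and the graphs $J_j$ satisfying (6). There are at most $N^K=e^{o(\Phi)}$ choices of times. Given the sets, there are $e^{O(\Phi)}$ choices of graphs.

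The graphs $J_j$ use disjoint sets of pairs, and distinct pairs evolve independently. By (6), a fixed choice has every $J_j$ edge-disjoint from $G^{t_j}$ with probability at most $d^{-\sum_j|R_j|-\Phi}$. By (1), the total is at most
$$e^{O(\Phi)}\,e^{(K+1)/p}\,d^{-\Phi},$$
which is negligible. Hence $\Pr[\mathcal E]$ is negligible, contradicting (5). □

## 6 Conclusions

For $np\to\infty$ and $p$ bounded away from 1, we have determined to first order what each level of recursion saves on $G_p$. The best $r$-level dissection saves about $(1+\sqrt{g_r})\Phi$, and the limiting case gives the treedepth. A greedy procedure saves about $g_r\Phi$. For each fixed finite $r$, this constant is optimal among online algorithms. When $p$ is small enough for theorem 4.1, it is also the exact threshold for stable algorithms.

These lower bounds concern restricted classes of algorithms. Greedy algorithms can be unstable on dense graphs [4], and some problems that defeat stable algorithms are easy [10]. Whether a polynomial time algorithm can save $(2+\epsilon)\Phi$ remains open. We have also not treated random clauses with three or more parameters, or the bipartite clause graphs considered in [14].
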